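# Maximizing separable utilities over a polymatroid: Tight approximation guarantees and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a sum of nondecreasing utilities, each vanishing at zero, over a polymatroid. For every family of convex utilities we determine the best approximation ratio attainable with polynomially many oracle calls. It is the infimum of $\frac{1}{f(u)}\int_0^u f(t)\,\frac{dt}{t}$, and a greedy algorithm attains it. For utilities of arbitrary shape, the same algorithm earns at least the expected value of any feasible allocation scaled by a specific random factor of mean $1-e^{-1}$, up to an arbitrarily small discretization loss. No larger mean is possible unless P = NP. When each item uses up to $k$ polymatroid resources, scaling down by $O(\log k)$ suffices, at a small constant loss in value. We apply the results to technology subsidies financed by several donors.

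**Keywords:** Knapsack, Polymatroids, Increasing returns, Subsidies

## 1. Introduction

This paper is about dividing resources among activities whose returns need not diminish. Levi, Perakis and Romero [14] treat convex utilities under one budget and individual caps, a problem they call (CKP). They ask how much is lost by simple allocation rules, and prove guarantees of $1/2$ and $1-e^{-1}$. With one budget such rules are not the best available, since fully polynomial approximation schemes exist, see [10,11]. However, the feasible set of (CKP) is a very special polymatroid. Earmarked budgets, nested quotas and distribution networks lead to more general ones. Over any polymatroid, greedy allocation is optimal for linear utilities [4] and for concave utilities [5]. We determine what can be achieved for convex utilities, and find that a simple rule is the best possible.

The closest earlier work concerns special convex objectives. If all items have the same convex utility, our positive result can be derived by majorization from the greedy bounds of [16]. Cardinal et al. [3] obtain tight results of this kind for entropy and coverage functions. For the utilities $(t-c_i)^+$, the problem is to maximize a submodular function minus a linear one, and Jin et al. [13] give a tight greedy bound. Moreover, writing each convex utility as a maximum of affine functions, one can deduce inequality (7) below from [8,17], up to a small error. We know of no earlier determination of the ratio for heterogeneous convex utilities, and of no comparable guarantee for utilities of arbitrary shape.

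We make three contributions. Let $F$ denote the total utility.

First, for arbitrary nondecreasing utilities, a greedy algorithm finds $x$ such that
$$F(x)\ \ge\ \int_0^1F(e^{-s}y)\,ds\qquad\text{for every feasible }y.$$
This holds exactly for convex or piecewise linear utilities, and with $(1-\epsilon)y$ in place of $y$ in general. Unless P = NP, the distribution of the factor $e^{-s}$ dominates every attainable one in the increasing convex order.

Second, for every family of convex utilities vanishing at zero, the same algorithm has the best possible approximation ratio. For instance, that ratio is $1/p$ for polynomials of degree at most $p$ with nonnegative coefficients.

Third, we extend the first guarantee to items that each use up to $k$ polymatroid resources. Here $y$ is scaled by a factor of order $\epsilon/\log(k/\epsilon)$, and a fraction $\epsilon$ of the value is lost.

## 2. Problem formulation

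Let $N=\{1,\dots,n\}$ be the set of items, and write $x(S)=\sum_{i\in S}x_i$. Let $r:2^N\to\mathbb R_+$ be nondecreasing and submodular, with $r(\emptyset)=0$. A *utility* is a nondecreasing function $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$. Given a utility $f_i$ for each item, the separable polymatroid problem is
$$
\text{(SPP)}\qquad \max\ F(x)\equiv\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x\in P\equiv\{x\ge0:\ x(S)\le r(S)\ \ \forall S\subseteq N\}.
$$
Problem (CKP) has convex utilities and $r(S)=\min\{B,\sum_{i\in S}u_i\}$.

The functions $r$ and $f_i$ are given by evaluation oracles. Running times count arithmetic operations and oracle calls. We use standard facts on polymatroids, including the strongly polynomial solvability of submodular minimization, see [9]. For a convex or piecewise linear utility $f$, define
$$\bar f(u)=\int_0^u\frac{f(t)}{t}\,dt=\int_0^\infty f(e^{-s}u)\,ds .$$

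We begin with the limits on what an algorithm can do. Part (a) follows the approach of [3], and part (b) uses the hidden set technique of [15,18].

**Proposition 1.** *Fix a convex utility $f$, a rational $u>0$, and $\epsilon>0$ with $\bar f(u)+\epsilon<f(u)$. Given an integer $q$ and an instance in which every item has utility $f$, consider distinguishing between the following cases.*

- *(Y) Some vector in $P$ has $q$ coordinates equal to $u$.*
- *(N) Every $x\in P$ has $F(x)\le q(\bar f(u)+\epsilon)$.*

*(a) This is NP-hard, even if $r$ is a multiple of an explicit coverage function.*

*(b) For general $r$, succeeding with probability $2/3$ requires $2^{\Omega(n)}$ evaluations of $r$.*

**Proof.** We first show that (N) holds if $r(\{i\})\le2u$ for all $i$ and
$$r(S)\le qu\,\big(1-e^{-|S|/q}+\xi\big)\qquad\forall S\subseteq N,\tag{1}$$
for a small enough constant $\xi$. Let $h_c(t)=(t-c)^+$, where $c\ge0$. For $x\in P$,
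$$\sum_ih_c(x_i)=\max_S\{x(S)-c|S|\}\le q\sup_{\tau\ge0}\int_0^\tau(ue^{-s}-c)\,ds+\xi qu=q\,\bar h_c(u)+\xi qu .$$
On $[0,2u]$ we have $f=\int h_c\,d\nu(c)$ for a nonnegative measure $\nu$ of mass at most $f'_+(2u)$. Integrating gives $F(x)\le q\bar f(u)+\xi quf'_+(2u)$, as required.

(a) We use the following form of Feige's theorem [6], given in [7], see also [3]. Fix $\delta,\lambda>0$. The input is an integer $q$ and a family of subsets of an $M$-element universe, each of size $M/q$. It is NP-hard to distinguish whether $q$ of the sets partition the universe, or every $j\le\lambda q$ of them cover at most a fraction $1-(1-1/q)^j+\delta$ of it. We may assume that $q$ exceeds any given constant, since otherwise enumeration decides the question.

Let the items be the sets, and let $r(S)$ be $qu$ times the fraction of the universe covered by $S$. The first case gives (Y). The second gives (1) when $\delta$ is small and $\lambda$ and $q$ are large. For $|S|>\lambda q$ this only requires $e^{-\lambda}\le\xi$.

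(b) Let $\delta=\min\{\xi,1/2\}$, $\lambda=\ln(1/\delta)$ and $n=\lceil2\lambda/\delta\rceil q$. Put $g(\tau)=e^{-\tau}$ on $[0,\delta]$ and $g(\tau)=e^{-\delta}(1+\delta-\tau)$ on $[\delta,1]$. For $O\subseteq N$ with $|O|\le q$, define
$$r_O(S)=\frac{qu}{1-\delta}\min\Big\{1-\delta,\ 1-e^{-|S\setminus O|/q}\,g\big(|S\cap O|/q\big)\Big\}.$$
Both factors in the product are nonnegative, nonincreasing and convex in the respective cardinalities. Hence $r_O$ is nondecreasing and submodular.

The function $r_\emptyset$ satisfies (1) and $r_\emptyset(\{i\})\le 2u$. If $|O|=q$, then $r_O(O)=qu$. Concavity then gives $r_O(S)\ge u|S|$ for $S\subseteq O$, so (Y) holds.

Since $g(\tau)\le e^{-\tau}$, the values $r_O(S)$ and $r_\emptyset(S)$ differ only if $|S|<\lambda q$ and $|S\cap O|>\delta q$. Choose $O$ uniformly among the sets of size $q$. For a fixed $S$ with $|S|<\lambda q$, the mean of $|S\cap O|$ is at most $\delta q/2$. By Hoeffding's inequality, the two values differ with probability $e^{-\Omega(q)}$. A union bound over the queries made on input $r_\emptyset$ completes the proof. □

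Two remarks will be useful.

**Remark 1.** Our guarantees remain valid if a nonnegative constant is added to each utility. The normalization $f_i(0)=0$ matters only for the optimality of the ratios in Theorem 2 and Corollary 1.

**Remark 2.** The analysis in [14] bounds the optimum by a Lagrangian relaxation, which replaces each convex utility by its chord. This bound is too weak for (SPP). Take $f_i(t)=t^2$, $n=\delta^{-2}$, and $r(S)=1-\delta+\delta|S|$ for $S\ne\emptyset$. The chords over $[0,1]$ give a value of at least $1/\delta$, whereas every vertex of $P$ has utility at most $2$.

### 2.1. A greedy algorithm for arbitrary utilities

For $x\in P$, the *reach* of item $i$ is the largest quantity it can receive while the other coordinates stay fixed,
$$z_i(x)=x_i+\min_{S\ni i}\{r(S)-x(S)\}.$$
It does not depend on $x_i$, and it is nonincreasing in the other coordinates. A *move* raises one coordinate from $x_i$ to some $t\in(x_i,z_i(x)]$. Its *rate* is $(f_i(t)-f_i(x_i))/(t-x_i)$. The algorithm is the fastest rate of increase rule of [14], with the rates recomputed after each move.

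> **Algorithm 1** Compute $x^{\rm gr}$
>
> 1. Set $x\Leftarrow0$.
> 2. While some move has a positive rate, make a move of maximum rate. For the chosen item, break ties in favor of the largest $t$.
> 3. Return $x^{\rm gr}\Leftarrow x$.

Assume for now that each utility is either convex, or continuous and piecewise linear with listed breakpoints. Then a best move exists, and it ends at a breakpoint or at the item's reach. An item that attains its reach never moves again. Hence the algorithm runs in polynomial time.

The analysis rests on an exchange inequality. It says that items can be blocked from reaching a target $y$ only to the extent that other items exceed it.

**Lemma 1.** *For all $x,y\in P$,*
$$\sum_i\big(y_i-z_i(x)\big)^+\le\sum_i(x_i-y_i)^+ .$$

**Proof.** The function $\sigma(S)=r(S)-x(S)$ is nonnegative and submodular, and therefore subadditive. Let $J=\{i:y_i>z_i(x)\}$. For each $i\in J$, choose $S_i\ni i$ with $\sigma(S_i)=z_i(x)-x_i$, and let $U$ be the union of these sets. Then
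$$y(U)-x(U)\le\sigma(U)\le\sum_{i\in J}(z_i(x)-x_i).$$
Rearranging gives $\sum_{i\in J}(y_i-z_i(x))\le\sum_{i\in U\setminus J}(x_i-y_i)$. □

The next proposition takes the place of the Lagrangian bound. Weighting the iterations by differences of consecutive rates is a device from Wolsey's analysis of submodular cover [19].

**Proposition 2.** *Let $x=x^{\rm gr}$ and $y\in P$. There are functions $\pi_i\ge0$ such that*
$$F(x)\ \ge\sum_{i:\,x_i\ge y_i}f_i(y_i)+\sum_{i:\,x_i<y_i}V_i,\qquad V_i\equiv f_i(x_i)+\int_{x_i}^{y_i}\pi_i(t)\,dt.\tag{2}$$
*Moreover, for each $t\in(x_i,y_i]$ there is $c\in[0,x_i]$ with*
$$f_i(s)-f_i(c)\le\pi_i(t)\,(s-c)\qquad\forall s\in[c,t].\tag{3}$$

**Proof.** Let $0=x^0,\dots,x^K=x$ be the iterates. Let $\theta_k$ be the rate of move $k$, and set $\theta_{K+1}=0$. Every move available at $x^{k-1}$ has rate at most $\theta_k$, for $1\le k\le K+1$.

We first check that $\theta_{k+1}\le\theta_k$. If moves $k$ and $k+1$ concern different items, the latter was already available at $x^{k-1}$. If they concern the same item, their concatenation was available at $x^{k-1}$, and its rate is a convex combination of $\theta_k$ and $\theta_{k+1}$ with positive weights.

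Apply Lemma 1 to $x^k$, multiply by $\theta_k-\theta_{k+1}\ge0$, and sum over $k=1,\dots,K$. We obtain $\sum_iL_i\le\sum_iR_i$, where
$$L_i=\sum_{k}(\theta_k-\theta_{k+1})\big(y_i-z_i(x^k)\big)^+,\qquad R_i=\sum_k\theta_k\big[(x_i^k-y_i)^+-(x_i^{k-1}-y_i)^+\big].$$
The expression for $R_i$ uses summation by parts.

The $k$th term of $R_i$ vanishes unless move $k$ raises item $i$ from some $c$ to some $t>y_i$. If $c\ge y_i$, the term equals $f_i(t)-f_i(c)$. If $c<y_i$, stopping at $y_i$ was also an available move, so the term is
$$\theta_k(t-y_i)=f_i(t)-f_i(c)-\theta_k(y_i-c)\le f_i(t)-f_i(y_i).$$
These bounds telescope, and give
$$\sum_iR_i\le\sum_{i:\,x_i\ge y_i}\big(f_i(x_i)-f_i(y_i)\big).\tag{4}$$

For $t\in(0,y_i]$, let $k(t)$ be the first $k$ with $z_i(x^k)<t$, or $K+1$ if there is none. We have $k(t)\ge1$, because $z_i(0)=r(\{i\})\ge y_i$. Define $\pi_i(t)=\theta_{k(t)}$. Since the reach never increases,
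$$L_i=\int_0^{y_i}\sum_{k:\,z_i(x^k)<t}(\theta_k-\theta_{k+1})\,dt=\int_0^{y_i}\pi_i(t)\,dt.$$
Together with (4), this proves (2).

Finally, let $c=x_i^{k(t)-1}$. At the iterate $x^{k(t)-1}$ the reach of item $i$ is at least $t$. Every move from $c$ to $s\le t$ is therefore available, and has rate at most $\theta_{k(t)}$. This is (3). □

We can now prove the first main result.

**Theorem 1.** *(a) If each utility is convex or piecewise linear, then for every $y\in P$,*
$$F(x^{\rm gr})\ge\int_0^1F(e^{-s}y)\,ds\qquad\text{and}\qquad F(x^{\rm gr})\ge F(y/2).\tag{5}$$

*(b) For arbitrary utilities and $\epsilon\in(0,1)$, a point of $P$ that satisfies (5) for all $y\in(1-\epsilon)P$ can be computed in time polynomial in $n$ and $1/\epsilon$.*

*(c) Let $\Lambda$ be a random variable with values in $[0,1]$. Suppose that a polynomial time algorithm always finds $x\in P$ with $F(x)\ge\mathbb E\,F(\Lambda y)$ for all $y\in P$, even just on instances with utilities $(t-c)^+$ and a weighted coverage function $r$. Then, unless P = NP,*
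$$\mathbb E\,\varphi(\Lambda)\le\int_0^1\varphi(e^{-s})\,ds\quad\text{for every nondecreasing convex }\varphi:\mathbb R_+\to\mathbb R.\tag{6}$$
*In particular, $\mathbb E\,\Lambda\le1-e^{-1}$.*

**Proof.** (a) We compare (2) with (5) item by item. Items with $x_i\ge y_i$ are handled by monotonicity. For any other item, write $v=f_i(x_i)$. Inequality (3) implies
$$\pi_i(t)\ge\frac{f_i(s)-v}{s}\qquad\text{whenever }x_i<s\le t\le y_i.$$
Take $s=t$. Since $f_i(t)\le v$ for $t\le x_i$,
$$V_i\ge v+\int_0^{y_i}\frac{(f_i(t)-v)^+}{t}\,dt\ge v+\int_{y_i/e}^{y_i}\frac{f_i(t)-v}{t}\,dt=\int_0^1f_i(e^{-s}y_i)\,ds .$$
For the second bound, we may assume $x_i<y_i/2$, as otherwise $v\ge f_i(y_i/2)$. Taking $s=y_i/2$ and integrating over $t\in[y_i/2,y_i]$ gives $V_i\ge f_i(y_i/2)$.

(b) Delete the items with $r(\{i\})=0$, and put $\delta_i=\epsilon\, r(\{i\})/(6n)$. Let $\tilde f_i$ interpolate linearly between $\tilde f_i(0)=0$ and the values $\tilde f_i(j\delta_i)=f_i((j-1)\delta_i)$, $j\ge1$. It has $O(n/\epsilon)$ pieces on $[0,r(\{i\})]$, and
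$$f_i\big((t-2\delta_i)^+\big)\le\tilde f_i(t)\le f_i(t).$$
Run Algorithm 1 on the utilities $\tilde f_i$.

The vector $(r(\{i\})/n)_i$ is an average of points of $P$. Hence, if $y\in(1-\epsilon)P$, the vector with coordinates $y_i'=y_i+6\delta_i$ lies in $P$. For $\lambda\ge1/3$ we have $\tilde f_i(\lambda y_i')\ge f_i(\lambda y_i)$. The claim follows by applying (a) to $y'$.

(c) Apply Proposition 1(a) with $u=1$ and $f=h_c$, for a rational $c\in(e^{-1},1)$. In case (Y) the algorithm earns at least $q\,\mathbb E\,h_c(\Lambda)$. Thus, unless P = NP,
$$\mathbb E\,h_c(\Lambda)\le\bar h_c(1)=\int_0^1h_c(e^{-s})\,ds.$$
By continuity this holds for all $c\in[e^{-1},1]$. For $c<e^{-1}$ we have $h_c\le h_{1/e}+e^{-1}-c$, with equality on $[e^{-1},1]$. So the inequality holds for all $c\in[0,1]$. On $[0,1]$, every $\varphi$ in (6) is a constant plus a nonnegative mixture of the functions $h_c$. □

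For convex utilities, Jensen's inequality turns (5) into
$$F(x^{\rm gr})\ge F\big((1-e^{-1})\,y\big)\qquad\forall y\in P.\tag{7}$$
By part (c), this constant cannot be increased unless P = NP. For arbitrary utilities we do not determine the best *nonrandom* factor. Theorem 1 places it between $1/2$ and $1-e^{-1}$.

### 2.2. The best approximation ratio for convex utilities

With convex utilities, each move takes an item to its reach. If $G$ is the set of items chosen so far, then $x(G)=r(G)$, and the reach of $i\notin G$ is $z_i=r(G\cup\{i\})-r(G)$, see [4]. Algorithm 1 therefore picks the item with the largest $f_i(z_i)/z_i$, gives it $z_i$, and repeats. No submodular minimization is needed.

For a family $\mathcal F$ of convex utilities, not all zero, let
$$\rho(\mathcal F)=\inf\Big\{\frac{\bar f(u)}{f(u)}:\ f\in\mathcal F,\ f(u)>0\Big\}.$$

**Theorem 2.** *If all utilities belong to $\mathcal F$, then Algorithm 1 makes $O(n^2)$ oracle calls, and*
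$$F(x^{\rm gr})\ge\sum_i\bar f_i(y_i)\ge\rho(\mathcal F)\,F(y)\qquad\forall y\in P.$$
*For any $\epsilon>0$, no algorithm that makes $2^{o(n)}$ evaluations of $r$ has ratio $\rho(\mathcal F)+\epsilon$. If the members of $\mathcal F$ can be evaluated in polynomial time, attaining this ratio is also NP-hard for explicit weighted coverage functions.*

**Proof.** Convexity makes $f_i(t)/t$ nondecreasing, so $\bar f_i\le f_i$. This handles the items with $x_i\ge y_i$ in (2). For the others, (3) and convexity give
$$\pi_i(t)\ge\frac{f_i(t)-f_i(c)}{t-c}\ge\frac{f_i(t)}{t}.$$
Hence $V_i\ge\bar f_i(x_i)+\int_{x_i}^{y_i}f_i(t)\,dt/t=\bar f_i(y_i)$.

For the lower bounds we may assume $\rho(\mathcal F)+\epsilon\le1$. By continuity, there are $f\in\mathcal F$, a rational $u$, and $\epsilon'>0$ with $\bar f(u)+\epsilon'<(\rho(\mathcal F)+\epsilon)f(u)$. An algorithm with ratio $\rho(\mathcal F)+\epsilon$ would distinguish the two cases of Proposition 1 for $f$, $u$ and $\epsilon'$. □

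Thus the best ratio is $1/2$ for the quadratics $at+bt^2$ with $a,b\ge0$, and $1/p$ for the powers $at^p$. For the family of all convex utilities it is zero, which is why Theorem 1 scales the allocation rather than the value.

We close this subsection with ratios for nonconvex utilities. Say that $f$ has *elasticity at most $p$*, where $p\ge1$, if $f(\lambda t)\ge\lambda^pf(t)$ for all $t\ge0$ and $\lambda\in[0,1]$. Call $f$ *S-shaped* if it is convex on some interval $[0,b]$ and concave on $[b,\infty)$.

**Corollary 1.** *Suppose that all utilities have elasticity at most $p$.*

*(a) For any $\epsilon>0$, the ratio $(1-e^{-p})/p-\epsilon$ is attainable in polynomial time.*

*(b) If each utility is convex, or is S-shaped and piecewise linear, then Algorithm 1 has ratio $1/p$. This is best possible in the sense of Theorem 2.*

**Proof.** Part (a) follows from Theorem 1(b), since $\int_0^1e^{-ps}ds=(1-e^{-p})/p$.

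For (b), it suffices to show $V_i\ge f_i(y_i)/p$ when $x_i<y_i$. The elasticity bound gives $\bar f_i\ge f_i/p$, which settles the convex items.

For an S-shaped item, let $a$ be the largest maximizer of $f_i(t)/t$ on $(0,y_i]$. This quotient is nondecreasing on $(0,b]$ and quasiconcave afterwards. Hence it is nondecreasing on $(0,a]$, and $f_i$ is concave on $[a,y_i]$. Put $\psi(t)=f_i(t)/t$ for $t\le a$, and let $\psi(t)$ be the left derivative of $f_i$ for $t>a$.

We claim that $\pi_i\ge\psi$ on $(x_i,y_i]$. If $t\le a$ or $c\ge a$, use (3) with $s=t$. If $c<a<t$, use $s=a$, which gives $\pi_i(t)\ge f_i(a)/a\ge\psi(t)$. We also have $f_i(x_i)\ge\int_0^{x_i}\psi$. Therefore
$$V_i\ge\int_0^{y_i}\psi(t)\,dt=\bar f_i(a)+f_i(y_i)-f_i(a)\ge f_i(y_i)/p .$$
The class contains $t^p$, so Theorem 2 gives the lower bound. □

Concave utilities have elasticity at most one. Part (b) thus recovers the optimality of greedy allocation for concave piecewise linear utilities.

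### 2.3. A local search algorithm for several resources

Now let $P_1,\dots,P_m$ be polymatroids with rank functions $r_1,\dots,r_m$. One unit of item $i$ consumes $a_{ji}\ge0$ units of resource $j$, so the feasible set is
$$Q=\{x\ge0:\ (a_{ji}x_i)_{i\in N}\in P_j\ \ \forall j\}.$$
Let $N_j=\{i:a_{ji}>0\}$, and assume that each item lies in at least one and at most $k$ of these sets. Linear packing constraints are a special case, for which guarantees are usually obtained by rounding a linear relaxation, see for example [2]. Remark 2 shows that this relaxation fails here.

**Theorem 3.** *For arbitrary utilities and $\epsilon\in(0,1)$, one can compute, in time polynomial in $n$, $m$ and $1/\epsilon$, a point $x\in Q$ such that*
$$F(x)\ge(1-\epsilon)\,F(\beta y)\quad\forall y\in Q,\qquad\text{where }\ \beta=\frac{\epsilon}{24\lceil\log_2(6k/\epsilon)\rceil}.$$

The algorithm charges exponentially growing penalties for congestion, as in [1]. Congestion is measured against multiples of each polymatroid, in the spirit of the water levels of [12]. For a rank function $r$, a vector $z\ge0$ and $L\ge0$, define the *excess*
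$$X^L(z)=\max_S\{z(S)-L\,r(S)\}.$$
It is the least total amount that must be removed from $z$ to enter $LP$, see [9]. Let $e_i$ denote the $i$th unit vector.

**Lemma 2.** *If $y\in P$ and $\Delta\ge1$, then*
$$\sum_i\big[X^{L+\Delta}(z+y_ie_i)-X^{L+\Delta}(z)\big]\le X^L(z)/\Delta .$$

**Proof.** The function $\sigma(S)=X^{L+\Delta}(z)-z(S)+(L+\Delta)r(S)$ is nonnegative and submodular. The $i$th term of the sum equals $(y_i-\min_{S\ni i}\sigma(S))^+$. We may assume that some term is positive. Choose a minimizing set for each positive term, and let $U$ be their union. By subadditivity, the sum is at most
$$r(U)-\sigma(U)\le\frac{\Delta r(U)-\sigma(U)}{\Delta}\le\frac{z(U)-L\,r(U)}{\Delta}\le\frac{X^L(z)}{\Delta}.\qquad\square$$

**Proof of Theorem 3.** Put $\eta=\epsilon/3$, $\Delta=2/\eta$ and $H=\lceil\log_2(2k/\eta)\rceil$, so that $2\beta=1/(2H\Delta)$. Define $w_i(t)=f_i(2\beta t)$ and $W(x)=\sum_iw_i(x_i)$.

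Let $u_i=\max\{t:te_i\in Q\}$, and restrict coordinate $i$ to the multiples of $u_i/(2n)$ in $[0,u_i]$. For $y\in Q$, rounding $y/2$ up to this grid gives a point of $Q$, because $Q$ is convex and down-closed. So if $y^*$ maximizes $W$ over the grid points of $Q$, then $W(y^*)\ge F(\beta y)$ for all $y\in Q$. We may assume that $\bar w=\max_iw_i(u_i)$ is positive. Note that $\bar w\le W(y^*)$.

For any grid point $x$, the *overflow* of resource $j$ at level $L$ is
$$O_j^L(x)=\min\Big\{\sum_{i\in N_j}w_i(x_i)(1-\xi_i):\ \xi\in[0,1]^N,\ (a_{ji}x_i\xi_i)_i\in LP_j\Big\}.$$
This is a linear program over a polymatroid truncated by a box. Edmonds' greedy algorithm solves it in polynomial time, and gives
$$O_j^L(x)=\int_0^\infty X_j^L\big(z^{j,\theta}(x)\big)\,d\theta.\tag{8}$$
Here $X_j^L$ is the excess for $r_j$. The vector $z^{j,\theta}(x)$ has $i$th coordinate $a_{ji}x_i$ if $w_i(x_i)>\theta a_{ji}x_i$, and zero otherwise. Define the penalty
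$$C(x)=\frac{\eta}{k}\sum_{j=1}^m\sum_{\ell=0}^H2^\ell\,O_j^{\ell\Delta}(x).$$

> **Algorithm 2** Compute $x^{\rm ls}$
>
> 1. Set $x\Leftarrow0$.
> 2. While possible, do one of the following:
>    - (i) Change one coordinate to another grid value, increasing $W-C$ by more than $\eta\bar w/n$.
>    - (ii) Set one coordinate to zero, strictly increasing $W-C$.
> 3. Set to zero every coordinate with $w_i(x_i)=0$, and return $x^{\rm ls}\Leftarrow2\beta x$.

Throughout step 2 we have $0\le W-C\le n\bar w$. Hence there are at most $n^2/\eta$ changes of type (i), and no more of type (ii) than of type (i). Let $x$ be the point at the end of step 2, and write $x[i\!:\!t]$ for $x$ with coordinate $i$ replaced by $t$.

*Feasibility.* Fix $j$, and let $\xi$ attain $O_j^{H\Delta}(x)$. Take $i\in N_j$ with $w_i(x_i)>0$. Setting $x_i$ to zero increases no overflow, and it lowers this one by at least $w_i(x_i)(1-\xi_i)$. Since $2^H\eta/k\ge2$,
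$$2w_i(x_i)(1-\xi_i)\le C(x)-C(x[i\!:\!0])\le w_i(x_i).$$
Thus $\xi_i\ge1/2$. As $2\beta=1/(2H\Delta)$, it follows that $x^{\rm ls}\in Q$.

*Value.* The vector $z^{j,\theta}(y^*)$ lies in $P_j$, and
$$z^{j,\theta}(x[i\!:\!y_i^*])\le z^{j,\theta}(x)+z_i^{j,\theta}(y^*)\,e_i .$$
For $\ell\ge1$, Lemma 2 and (8) therefore give
$$\sum_i\big[O_j^{\ell\Delta}(x[i\!:\!y_i^*])-O_j^{\ell\Delta}(x)\big]\le O_j^{(\ell-1)\Delta}(x)/\Delta .$$
For $\ell=0$, the left side is at most $\sum_{i\in N_j}w_i(y_i^*)$. Summing over $j$ and $\ell$ with the weights in $C$, we get
$$\sum_i\big[C(x[i\!:\!y_i^*])-C(x)\big]\le\eta W(y^*)+\frac2\Delta C(x)\le\eta W(y^*)+\eta W(x).$$
No change of type (i) is available at $x$, so
$$W(y^*)-W(x)\le\eta W(y^*)+\eta W(x)+\eta\bar w.$$
We conclude that $F(x^{\rm ls})=W(x)\ge\frac{1-2\eta}{1+\eta}W(y^*)\ge(1-\epsilon)W(y^*)$. □

**Remark 3.** We do not claim that $\log k$ is the exact order, but some dependence on $k$ is necessary unless P = NP. Suppose a constant $\beta$ were attainable, and fix an integer $q>1/\beta$. Given a graph with independence number $s$, impose $x(K)\le1$ for every clique $K$ with at most $q$ vertices. Let $f_i(t)$ be the indicator of $t\ge\beta$. The algorithm would find at least $(1-\epsilon)s$ vertices containing no $q$-clique. The usual proof of Ramsey's theorem then yields an independent set of size $\Omega(s^{1/q})$. This contradicts the NP-hardness of approximating independent set within $n^{1-\delta}$ for every $\delta>0$ [20].

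## 3. Application: allocating technology subsidies from several donors

In the Cournot model of [14], a subsidy $x_i$ is invested in the technology of firm $i$, whose cost parameter becomes $g_i(x_i)$. The functions $g_i$ are positive and nonincreasing. With inverse demand $\alpha-D/\mu$ at total output $D$, Proposition 3 of [14] gives the equilibrium price
$$\operatorname{Price}(x)=\alpha\mu\Big(\mu+\sum_i\frac1{g_i(x_i)}\Big)^{-1}.\tag{9}$$
We take this formula as given. Minimizing the price is then equivalent to maximizing $F$, with $f_i(t)=1/g_i(t)-1/g_i(0)$.

The planner in [14] has one unrestricted budget. Suppose instead that each donor $d$ provides a budget $B_d$ that may be spent only on a set $E_d$ of eligible firms, for example those producing in certain countries. Firm $i$ may still receive at most $u_i$. By the max-flow min-cut theorem, the feasible subsidy vectors form the polymatroid with rank function
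$$r(S)=\min_{T\subseteq S}\Big\{\sum_{i\in S\setminus T}u_i+\sum_{d:\,E_d\cap T\ne\emptyset}B_d\Big\}.$$
Each value of $r$ is one maximum flow computation. Let $\operatorname{Price}^*(\lambda)$ be the infimum of the prices attainable when all budgets and caps are multiplied by $\lambda$.

**Corollary 2.** *(a) If each $1/g_i$ is convex, as assumed in [14], then*
$$\operatorname{Price}(x^{\rm gr})\le\operatorname{Price}^*(1-e^{-1}).$$
*Unless P = NP, no polynomial time algorithm achieves this with a larger constant.*

*(b) If, in addition, each $f_i$ has elasticity at most $p$, then $\operatorname{Price}(x^{\rm gr})\le p\cdot\operatorname{Price}^*(1)$.*

*(c) With no curvature assumption, a price of at most $\operatorname{Price}^*(1/2-\epsilon)$ is attainable in time polynomial in the input size and $1/\epsilon$.*

**Proof.** Multiplying all budgets and caps by $\lambda$ replaces $P$ by $\lambda P$, and (9) is strictly decreasing in $F$. The guarantees in (a) and (c) thus follow from (7) and Theorem 1(b). Part (b) follows from Theorem 2, because the denominator in (9) is $F$ plus a positive constant.

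For the lower bound in (a), use the instances in the proof of Theorem 1(c). Each element of the universe becomes a donor with budget $q/M$, and the sets containing it are its eligible firms. Take $u_i=1$ and $g_i(t)=1/(1+(t-c)^+)$. An algorithm with a larger constant would contradict Theorem 1(c), applied to a constant $\Lambda$. □

For convex $1/g_i$, the policy is easy to describe. The planner computes how much each remaining firm could still be paid, allowing earlier commitments to be shifted among donors. She pays that amount to the firm whose $1/g_i$ would rise the most per dollar, and repeats. The resulting price is no higher than that of an optimal plan with about 63% of every budget and cap.

## References

[1] B. Awerbuch, Y. Azar, S. Plotkin, Throughput-competitive on-line routing, in: Proc. 34th IEEE Symposium on Foundations of Computer Science, 1993, pp. 32–40.

[2] N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan, Solving packing integer programs via randomized rounding with alterations, Theory Comput. 8 (2012) 533–565.

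[3] J. Cardinal, S. Fiorini, G. Joret, Tight results on minimum entropy set cover, Algorithmica 51 (2008) 49–60.

[4] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[5] A. Federgruen, H. Groenevelt, The greedy procedure for resource allocation problems: necessary and sufficient conditions for optimality, Oper. Res. 34 (1986) 909–918.

[6] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[7] U. Feige, L. Lovász, P. Tetali, Approximating min sum set cover, Algorithmica 40 (2004) 219–234.

[8] M. Feldman, Guess free maximization of submodular and linear sums, Algorithmica 83 (2021) 853–878.

[9] S. Fujishige, Submodular Functions and Optimization, second ed., Elsevier, 2005.

[10] N. Goldberg, M. Poss, Y. Marmor, Robust extensible bin packing and revisiting a convex knapsack problem, arXiv:2510.23765, 2025.

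[11] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, SIAM J. Discrete Math. 28 (2014) 1725–1796.

[12] D. Hathcock, B. Jin, K. Patton, S. Sarkar, M. Zlatin, The online submodular assignment problem, in: Proc. 65th IEEE Symposium on Foundations of Computer Science, 2024.

[13] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, X. Xiao, Unconstrained submodular maximization with modular costs: tight approximation and application to profit maximization, Proc. VLDB Endow. 14 (2021) 1756–1768.

[14] R. Levi, G. Perakis, G. Romero, A continuous knapsack problem with separable convex utilities: approximation algorithms and applications, Oper. Res. Lett. 42 (2014) 367–373.

[15] G.L. Nemhauser, L.A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, Math. Oper. Res. 3 (1978) 177–188.

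[16] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions I, Math. Program. 14 (1978) 265–294.

[17] M. Sviridenko, J. Vondrák, J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, Math. Oper. Res. 42 (2017) 1197–1218.

[18] J. Vondrák, Symmetry and approximability of submodular maximization problems, SIAM J. Comput. 42 (2013) 265–304.

[19] L.A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (1982) 385–393.

[20] D. Zuckerman, Linear degree extractors and the inapproximability of max clique and chromatic number, Theory Comput. 3 (2007) 103–128.
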